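\documentclass[final,1p,times,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cstar}{c_*}

\begin{document}

\begin{frontmatter}

\title{Half-Planes for Sub-Gamma Envelopes: a Direct Proof of the Exact
Variance--Pole Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Wang computed the least pole $\cstar(v)$ that a right sub-gamma bound with
variance factor $v$ can have, for centered infinitely divisible laws of finite nonzero
variance. Their proof goes through the Kolmogorov canonical measure and a Beta multiplier.
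We give a proof of a few lines whose only input is that the cumulant generating function
is positive, so that it covers every centered law of finite nonzero variance. The feasible
set is an intersection of half-planes, and the variational formula, its attainment and the
convexity of the frontier are read off together. For laws with a positive exponential
moment we also shorten the proofs of the main companion results, again without infinite
divisibility. The strict decrease of the frontier above its floor follows from one
inequality. So does the tangency criterion for reaching the Chernoff deviation. The
square-root and cube-root edge laws, under their original moment and local control
hypotheses, follow from one comparison.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $X$ be a centered random variable with variance $V\in(0,\infty)$, and let
$K(t)=\log\E e^{tX}$. A variance factor $v>0$ and a pole $c\ge0$ form a \emph{feasible}
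pair if
\begin{equation}\label{eq:sg}
  K(t)\;\le\;g_{v,c}(t):=\frac{vt^2}{2(1-ct)},\qquad 0<t<1/c .
\end{equation}
This is the right sub-gamma condition behind Bernstein's inequality
\cite[Section~2.4]{BLM}. Denote the set of feasible pairs by $\mathcal F$. Its lower
boundary
\[
  \cstar(v)=\inf\{c\ge0:(v,c)\in\mathcal F\}
\]
is the \emph{frontier}. It records how far the pole can be lowered in exchange for a larger
variance factor.

The value $\cstar(V)$ was studied for beta laws by Skorski \cite{Skorski}, for spectrally
positive infinitely divisible laws by Chen \cite{Chen}, and for two-sided and multivariate
infinitely divisible laws by Chen and Wang \cite{CWa,CWb}. In \cite{CW}, Chen and Wang
found the whole frontier of an infinitely divisible law. Their main theorem
\cite[Theorem~3.3]{CW} states that
\begin{equation}\label{eq:CW}
  \cstar(v)=\max\Bigl\{0,\ \sup_{t>0}\frac1t\Bigl(1-\frac{v/V}{\E e^{tR}}\Bigr)\Bigr\},
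\end{equation}
and that this value is feasible when it is finite. Here $R$ is an auxiliary variable built
from the L\'evy triplet.

The proof in \cite{CW} factorises $K$ through $R$ and reduces \eqref{eq:sg} to a comparison
with an exponential law. It then establishes two opposite inequalities, treating separately
the arguments beyond the pole and those at which $K$ is infinite. The proof for $v=V$ in
\cite[Theorem~3.1]{Chen} has the same steps, and we know of no proof that avoids them. The
aim of this paper is to replace them by a single equivalence, and to simplify the longer
proofs in \cite{CW} that build on \eqref{eq:CW}.

\subsection*{Method}

We put $K$ in the denominator and write \eqref{eq:sg} as $1-ct\le vt^2/\{2K(t)\}$. This
form is linear in $(v,c)$, its right side is always finite, and it holds automatically
beyond the pole. The restriction $t<1/c$ can therefore be deleted, which leaves one
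half-plane for each $t>0$.

The algebra is the rearrangement already used in \cite{Chen,CW}, and the last step of their
proof is itself short. What we remove is the representation theory before that step and
the separate cases within it. Solving an envelope inequality for its parameter is also the
usual way to obtain optimal sub-Gaussian and sub-Poisson proxies
\cite[Proposition~2.1]{AMN}, \cite[Section~4]{LV}. We keep three devices from \cite{CW}: the
affine dependence on $v$, the monotonicity of $K(t)/t$, and the rescaling of the maximiser
near $v=V$. For tail bounds we use Rio's formula for the inverse Cram\'er transform
\cite[p.~159]{Rio}; see also \cite[Lemma~2.4]{BLM} and \cite[Proposition~1.5]{Pinelis}.

\subsection*{Results}

Put $\tau=\sup\{t\ge0:K(t)<\infty\}$. For infinitely divisible laws the results below are,
up to small extensions, those of \cite{CW}. None of our proofs relies on a statement from
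that paper.

\begin{enumerate}
\item[(i)] \emph{Exact frontier} (Theorem~\ref{thm:main}). For every $v>0$,
\[
  \cstar(v)=\max\Bigl\{0,\ \sup_{t>0}\Bigl(\frac1t-\frac{vt}{2K(t)}\Bigr)\Bigr\}.
\]
This value is feasible when finite, and $\cstar$ and $\mathcal F$ are convex. By
Remark~\ref{rem:id} this contains \cite[Theorems~3.3 and~3.5]{CW} in full, including the
case $\tau=0$.

\item[(ii)] \emph{Strict drop} (Theorem~\ref{thm:drop}). If $\tau>0$, the frontier
decreases strictly on $[V,\infty)$ for as long as it exceeds $1/\tau$. An explicit bound
replaces the subsequence argument, with its three cases, of \cite[Theorem~4.5]{CW}.

\item[(iii)] \emph{Edge laws} (Theorem~\ref{thm:edge}). Suppose that at $v=V$ the supremum
in (i) exceeds $1/\tau$, is not attained, and is approached at the origin with a deficit
asymptotic to $At^j$, where $A,j>0$. Then $\cstar(V)-\cstar(v)$ is asymptotic to an
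explicit multiple of $(v-V)^{j/(j+1)}$ as $v\downarrow V$. One comparison gives both the
value and the maximiser, and it covers \cite[Theorems~5.1 and~5.2, Remark~5.3]{CW}.

\item[(iv)] \emph{Decay} (Theorem~\ref{thm:decay}). The two threshold bounds of
\cite[Theorem~5.5]{CW} follow by taking suprema in a pointwise inequality.

\item[(v)] \emph{Tangency criterion} (Theorem~\ref{thm:noloss}). If $\tau>0$, the best
Bernstein deviation at a given level equals the Chernoff deviation exactly when an envelope
on the frontier touches $K$ at the corresponding Legendre maximiser. The four parts of
\cite[Theorem~8.1]{CW} reduce to one inequality and its equality case.
\end{enumerate}

Example~\ref{ex:gamma} applies the half-planes to the compound Poisson law with
$\mathrm{Gamma}(4,1)$ jumps. It proves that the Chernoff deviation is reached at every
level, which \cite{CW} observed numerically at eight levels. We do not revisit the other
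examples or the multivariate remarks of that paper.

\section{Setting}\label{sec:setting}

The standing assumptions are $\E X=0$ and $0<V<\infty$. We set $1/0=\infty$, $1/\infty=0$
and $\inf\emptyset=\infty$. Since $X$ is not constant, Jensen's inequality is strict, so
\begin{equation}\label{eq:pos}
  0<K(t)\le\infty\qquad(t\ne0).
\end{equation}
With $\theta=v/V$, we can thus define real-valued functions of $t>0$ by
\begin{equation}\label{eq:psi}
  \phi(t)=\frac{Vt}{2K(t)}\ge0,\qquad
  \Psi_\theta(t)=\frac1t-\frac{vt}{2K(t)}=\frac1t-\theta\phi(t)\le\frac1t .
\end{equation}
Theorem~\ref{thm:main} needs nothing more.

The later results also use the textbook properties of $K$. It is convex with $K(0)=0$, and
it is smooth with $K''>0$ on $(0,\tau)$. Hence $\phi$ is nonincreasing, is positive and
continuous on $(0,\tau)$, and vanishes on $(\tau,\infty)$. If $\tau>0$ and
$\E|X|^n<\infty$, then $K$ is of class $C^n$ on $[0,\tau)$: on $[0,s]$ with $s<\tau$ one
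differentiates under the expectation, with majorant $(1+|X|^n)(1+e^{sX})$. Writing
$\kappa_k$ for the cumulants, we get
\begin{equation}\label{eq:taylor}
  K(t)=\sum_{k=2}^n\frac{\kappa_kt^k}{k!}+o(t^n),
  \qquad\text{and in particular}\qquad t\phi(t)\to1\qquad(t\downarrow0).
\end{equation}

\section{The feasible region as an intersection of half-planes}\label{sec:frontier}

\begin{theorem}[Exact frontier]\label{thm:main}
For $v>0$ and $c\ge0$,
\begin{equation}\label{eq:half}
  (v,c)\in\mathcal F\iff c\ge\Psi_{v/V}(t)\quad\text{for all }t>0 .
\end{equation}
Consequently
\begin{equation}\label{eq:formula}
  \cstar(v)=\max\Bigl\{0,\ \sup_{t>0}\Psi_{v/V}(t)\Bigr\},
\end{equation}
and the feasible poles are exactly the real numbers $c\ge\cstar(v)$. The set $\mathcal F$
is convex, and $\cstar$ is convex, nonincreasing and lower semicontinuous.
\end{theorem}

\begin{proof}
By \eqref{eq:pos}, for $0<t<1/c$ the inequality in \eqref{eq:sg} is equivalent to
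\[
  1-ct\le\frac{vt^2}{2K(t)};
\]
both fail if $K(t)=\infty$. For $t\ge1/c$ the displayed inequality always holds, since its
left side is nonpositive. Dividing it by $t$ gives \eqref{eq:half}. The other claims are
read off from \eqref{eq:half}, because each $\Psi_{v/V}(t)$ is affine and nonincreasing
in $v$.
\end{proof}

\begin{remark}[The notation of \cite{CW}]\label{rem:id}
Let $X$ be infinitely divisible, with Gaussian variance $a$ and L\'evy measure $\nu$. The
measure $H=a\delta_0+x^2\nu(dx)$ has mass $V$, and
$K(t)=at^2/2+\int(e^{tx}-1-tx)\,\nu(dx)$ for all real $t$, infinite values included
\cite[Example~25.12 and Theorem~25.17]{Sato}. The variable in \eqref{eq:CW} is $R=BZ$, where
$Z\sim H/V$ and $B$ is independent of $Z$ with density $2(1-u)$ on $(0,1)$. As in
\cite{Chen,CW}, Taylor's formula and Tonelli's theorem give
\[
  K(t)=t^2\int_\R\int_0^1(1-u)e^{tux}\,du\,H(dx)=\frac{Vt^2}{2}\,\E e^{tR}.
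\]
So \eqref{eq:formula} is \eqref{eq:CW}. The moment hypotheses used below also match those
of \cite{CW}, since $\E|X|^n<\infty$ if and only if $\int_{|x|>1}|x|^n\nu(dx)<\infty$
\cite[Corollary~25.8]{Sato}.
\end{remark}

This completes the proof of the main theorem of \cite{CW}. The rest of the paper concerns
its companions.

\begin{proposition}[Floor, finiteness and continuity]\label{prop:finite}
For all $v>0$ we have $\cstar(v)\ge1/\tau$. The value $\cstar(v)$ is finite if and only if
$\tau>0$ and $v\ge V$. If $\tau>0$, then $\cstar$ is continuous on $[V,\infty)$.
\end{proposition}

\begin{proof}
For $t>\tau$ we have $\Psi_\theta(t)=1/t$, which gives the floor and settles $\tau=0$. Let
$\tau>0$. By \eqref{eq:taylor}, $t\Psi_\theta(t)\to1-\theta$ as $t\downarrow0$, so
$\cstar(v)=\infty$ for $v<V$.

Fix $s\in(0,\tau)$. From $e^z\le1+z+z^2/2+z_+^3e^z$ we get
\[
  K(t)\le\E e^{tX}-1\le\frac{Vt^2}{2}+t^3\,\E\bigl[X_+^3e^{sX}\bigr],\qquad0<t\le s,
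\]
and the last expectation is finite. For a large enough $c\ge1/s$ it follows that
$K(t)\le\frac12Vt^2(1+ct)\le g_{V,c}(t)$ on $(0,1/c)$. Thus $\cstar$ is finite on
$[V,\infty)$. It is continuous on $(V,\infty)$ by convexity, and right-continuous at $V$
because it is nonincreasing and lower semicontinuous.
\end{proof}

\section{Obstructions along the frontier}\label{sec:mech}

The floor $1/\tau$ does not depend on $v$. If $\cstar(V)=1/\tau$, the frontier is therefore
constant on $[V,\infty)$. The obstruction at the origin, on the other hand, disappears once
$v>V$.

\begin{proposition}[Behaviour at the origin]\label{prop:origin}
Assume $\tau>0$. If $\E|X|^3<\infty$, then $\Psi_1(0+)=m_1:=\kappa_3/(3V)$. If $\theta>1$,
then $\Psi_\theta(0+)=-\infty$. If $\theta>1$ and $\cstar(\theta V)>1/\tau$, then
$\Psi_\theta$ attains its supremum, which equals $\cstar(\theta V)$.
\end{proposition}

\begin{proof}
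Both limits follow from \eqref{eq:taylor}. For the last claim choose $T<\tau$ with
$0<1/T<\cstar(\theta V)$. On $[T,\infty)$ we have $\Psi_\theta\le1/T$. On $(0,T]$ the
function is continuous and tends to $-\infty$ at the origin, so it has a maximum.
\end{proof}

\begin{theorem}[Strict drop]\label{thm:drop}
Assume $\tau>0$. If $V\le u<v$ and $0<s<\tau$, then
\begin{equation}\label{eq:drop}
  \cstar(v)\le\max\Bigl\{\frac1s,\ \cstar(u)-\frac{v-u}{V}\,\phi(s)\Bigr\}.
\end{equation}
Hence $\cstar(v)<\cstar(u)$ whenever $\cstar(u)>1/\tau$, and $\cstar(v)\to1/\tau$ as
$v\to\infty$.
\end{theorem}

\begin{proof}
For $t\ge s$ use $\Psi_{v/V}(t)\le1/s$. For $t\le s$ use
$\Psi_{v/V}(t)=\Psi_{u/V}(t)-(v-u)\phi(t)/V$ and $\phi(t)\ge\phi(s)$. This gives
\eqref{eq:drop}. Since $\phi(s)>0$, any $s\in(1/\cstar(u),\tau)$ yields the strict
inequality. For the limit, let $v\to\infty$ and then $s\uparrow\tau$, and use the floor.
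\end{proof}

\section{Edge laws and decay}\label{sec:asym}

\subsection{One law for all exponents}

We show first that the maximiser tends to the origin. It then suffices to compare it with
one test point.

\begin{theorem}[Edge law]\label{thm:edge}
Let $m>1/\tau$ be a real number such that $D:=m-\Psi_1$ is positive on $(0,\infty)$ and
$D(t)\sim At^j$ as $t\downarrow0$, for some real $A,j>0$. Put $\theta=1+\varepsilon$ and
$r=\{\varepsilon/(jA)\}^{1/(j+1)}$. For small $\varepsilon>0$ the function $\Psi_\theta$ has
a maximiser. For any choice $\hat t$ of maximiser,
\[
  \cstar(V)-\cstar(\theta V)\sim(j+1)Ar^j,\qquad \hat t\sim r
  \qquad(\varepsilon\downarrow0).
\]
Moreover $\cstar(V)=m$ and $\cstar'(V+)=-\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:formula}, $\cstar(V)=m$. Fix $T\in(1/m,\tau)$. By continuity,
$\cstar(\theta V)>1/T$ for small $\varepsilon$. A maximiser $\hat t$ then exists by
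Proposition~\ref{prop:origin}, and $\hat t<T$ by \eqref{eq:psi}. It minimises
\[
  F:=m-\Psi_\theta=D+\varepsilon\phi .
\]
Now $D(\hat t)\le F(\hat t)=m-\cstar(\theta V)\to0$, while $D$ is positive and continuous on
$(0,T]$. Hence $\hat t\to0$.

Let $h(u)=u^j+j/u$. Since $D(t)\sim At^j$ and $\phi(t)\sim1/t$, and both are positive,
\[
  F(t)\sim At^j+\frac{\varepsilon}{t}=Ar^j\,h(t/r)\qquad(t\downarrow0),
\]
uniformly in $\varepsilon$. So $F(\hat t)\le F(r)$ gives $h(\hat t/r)\le(1+o(1))h(1)$. As
$h$ decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$, we get
$\hat t/r\to1$, and then $F(\hat t)\sim(j+1)Ar^j$. Finally $r^j/\varepsilon\to\infty$, which
gives the infinite slope.
\end{proof}

\begin{corollary}[Square root and cube root]\label{cor:roots}
Assume $\E X^4<\infty$, $m_1>1/\tau$, and $\Psi_1(t)<m_1$ for all $t>0$. Let
$\varepsilon=\theta-1\downarrow0$.
\begin{enumerate}
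\item[(i)] If $\kappa:=\kappa_3^2/(9V^2)-\kappa_4/(12V)>0$, then
\[
  m_1-\cstar(\theta V)\sim2\sqrt{\kappa\varepsilon},\qquad
  \hat t\sim\sqrt{\varepsilon/\kappa}.
\]
\item[(ii)] If $\kappa=0$, $\E|X|^5<\infty$ and
$\gamma:=\kappa_3\kappa_4/(18V^2)-\kappa_3^3/(27V^3)-\kappa_5/(60V)>0$, then
\[
  m_1-\cstar(\theta V)\sim3\bigl(\gamma\varepsilon^2/4\bigr)^{1/3},\qquad
  \hat t\sim\{\varepsilon/(2\gamma)\}^{1/3}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
With five moments, \eqref{eq:taylor} reads
\[
  \frac{1}{t\phi(t)}=1+\frac{\kappa_3}{3V}\,t+\frac{\kappa_4}{12V}\,t^2
  +\frac{\kappa_5}{60V}\,t^3+o(t^3).
\]
Taking the reciprocal gives $\Psi_1(t)=m_1-\kappa t-\gamma t^2+o(t^2)$. With four moments
the same step gives $\Psi_1(t)=m_1-\kappa t+o(t)$. Apply Theorem~\ref{thm:edge} with
$(j,A)=(1,\kappa)$ and $(j,A)=(2,\gamma)$.
\end{proof}

\subsection{Large variance factors}

Put $M(t)=2K(t)/(Vt^2)$ and $t_\theta=\inf\{t>0:M(t)>\theta\}$.

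\begin{theorem}[Threshold bounds]\label{thm:decay}
For $\theta\ge1$ and $\lambda>1$,
\[
  \frac{1-1/\lambda}{t_{\lambda\theta}}\le\cstar(\theta V)\le\frac1{t_\theta}.
\]
If $t_{\lambda\theta}/t_\theta\to1$ as $\theta\to\infty$ for each $\lambda>1$, then
$\cstar(\theta V)\sim1/t_\theta$.
\end{theorem}

\begin{proof}
Since $t\Psi_\theta(t)=1-\theta/M(t)$,
\[
  \frac{1-1/\lambda}{t}\,\mathbf 1_{\{M(t)>\lambda\theta\}}
  \le\max\{0,\Psi_\theta(t)\}\le\frac1t\,\mathbf 1_{\{M(t)>\theta\}} .
\]
Take suprema over $t>0$. For the last claim, multiply by $t_\theta$, let
$\theta\to\infty$, and then let $\lambda\to\infty$.
\end{proof}

\begin{corollary}[Bounded positive jumps]
If $X$ is infinitely divisible and $b=\sup\operatorname{supp}\nu\in(0,\infty)$, then
$\cstar(v)\sim b/\log(v/V)$ as $v\to\infty$.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:id}, $M(t)=\E e^{tR}$, and $R$ has essential supremum $b$. Hence
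$M(t)\le e^{bt}$ and $M(t)^{1/t}\to e^b$ as $t\to\infty$. So
$t_\theta\sim(\log\theta)/b$, and Theorem~\ref{thm:decay} applies.
\end{proof}

\section{Optimising the tail bound}\label{sec:noloss}

In this section $\tau>0$. Let $I(y)=\sup_{t\in\R}\{ty-K(t)\}$, and call a point attaining
this supremum a \emph{Legendre maximiser} at $y$. At a level $x>0$ we compare the best
Bernstein deviation with the Chernoff deviation:
\[
  y_*(x)=\inf_{v\ge V}\bigl\{\sqrt{2vx}+\cstar(v)x\bigr\},\qquad
  I^{-1}(x)=\inf\{y>0:I(y)\ge x\}.
\]
The first infimum is attained, since the expression is continuous in $v$ and tends to
infinity. The \emph{tangency set} $\mathcal T$ consists of the $t>0$ for which some
$v\ge V$, called a witness, satisfies $t<1/\cstar(v)$ and $K(t)=g_{v,\cstar(v)}(t)$. The
floor gives $\mathcal T\subseteq(0,\tau)$.

The first part of the next lemma is Rio's formula \cite{Rio}. We derive it from the
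equivalence \eqref{eq:level}, following Pinelis \cite{Pinelis}.

\begin{lemma}[Inverse Cram\'er transform]\label{lem:rio}
Let $Q(t)=\{x+K(t)\}/t$ and $q=\inf_{t>0}Q(t)$. Then $I^{-1}(x)=q$. For $t\in(0,\tau)$ the
following are equivalent, and they imply $K'(t)=q$:
\begin{enumerate}
\item[(a)] $Q(t)=q$;
\item[(b)] $t$ is a Legendre maximiser at $q$;
\item[(c)] $I(K'(t))=x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Q\ge x$ on $(0,1]$ and $Q\ge K(1)$ on $[1,\infty)$, so $0<q<\infty$. For $y>0$, no
$t\le0$ makes $ty-K(t)$ positive. Therefore
\begin{equation}\label{eq:level}
  I(y)>x\iff y>Q(t)\text{ for some }t>0\iff y>q .
\end{equation}
In particular $I(q)\le x$. As $I$ is convex with $I(0)=0$, we get $I(y)\le yx/q<x$ for
$0<y<q$. Thus $I^{-1}(x)=q$.

If (a) holds, then $tq-K(t)=x\ge I(q)$, which gives (b). If (b) holds, then $K'(t)=q$. By
\eqref{eq:level}, the continuous function $s\mapsto I(K'(s))=sK'(s)-K(s)$ is then at most
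$x$ at $t$ and exceeds $x$ on $(t,\tau)$, which gives (c). If (c) holds, then $Q(t)=K'(t)$,
and this is at most $q$ by \eqref{eq:level}, which gives (a).
\end{proof}

\begin{theorem}[Tangency criterion]\label{thm:noloss}
Assume $\tau>0$ and let $x>0$.
\begin{enumerate}
\item[(i)] $y_*(x)\ge I^{-1}(x)$.
\item[(ii)] If $t\in\mathcal T$ has witness $v$ and $x=I(K'(t))$, then
\[
  y_*(x)=\sqrt{2vx}+\cstar(v)x=K'(t)=I^{-1}(x).
\]
\item[(iii)] Equality holds in (i) if and only if $\mathcal T$ contains a Legendre
maximiser at $I^{-1}(x)$. Equivalently, $x=I(K'(t))$ for some $t\in\mathcal T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $v\ge V$ and put $c=\cstar(v)$. For $0<t<1/c$, feasibility gives
\[
  q\;\le\;Q(t)\;\le\;\frac{x+g_{v,c}(t)}{t}
  \;=\;cx+x\Bigl(\frac1t-c\Bigr)+\frac{v}{2(1/t-c)} .
\]
As $1/t-c$ runs through $(0,\infty)$, the right side attains the minimum $cx+\sqrt{2vx}$,
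by the arithmetic--geometric mean inequality. So $\sqrt{2vx}+cx\ge q$, with equality if and
only if some $t\in(0,1/c)$ satisfies both $Q(t)=q$ and $K(t)=g_{v,c}(t)$. Since the infimum
defining $y_*(x)$ is attained, Lemma~\ref{lem:rio} turns this statement into (i)--(iii).
\end{proof}

The maximiser in (iii) is the only one, because $K$ is convex on $\R$ and strictly convex
on $(0,\tau)$. Under the hypotheses of Theorem~\ref{thm:edge}, the choice $v=V$ is not
optimal at any level, since $\sqrt{2vx}+\cstar(v)x$ has right derivative $-\infty$ there.

\begin{example}[Gamma jumps: equality at every level]\label{ex:gamma}
Let $X$ be centered compound Poisson with intensity $\lambda>0$ and $\mathrm{Gamma}(4,1)$
jumps. Then $\tau=1$ and $K(t)=\lambda\{(1-t)^{-4}-1-4t\}$ for $t<1$. We show that
$\mathcal T=(0,1)$, as suggested in \cite[Section~9]{CW}.

Put $W(s)=1/\{2sK(1/s)\}$ for $s>0$. By \eqref{eq:half}, a pair $(v,c)$ is feasible exactly
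when the line $(s-c)/v$ stays below $W$. Here $W=0$ on $(0,1]$, and
$W(1+z)=1/\{2\lambda L(z)\}$ for $z>0$, where
\[
  L(z)=\frac{10}{z}+\frac{10}{z^2}+\frac5{z^3}+\frac1{z^4}.
\]
Differentiating,
\[
  L^3\,(1/L)''=2(L')^2-LL''
  =\frac{100}{z^6}+\frac{240}{z^7}+\frac{210}{z^8}+\frac{80}{z^9}+\frac{12}{z^{10}}>0 .
\]
Since also $W(1+)=0$ and $W'>0$ on $(1,\infty)$, the function $W$ is convex on
$(0,\infty)$.

Its tangent at any $s_0>1$ is thus a line $(s-c)/v$ below $W$, with $v>0$. Evaluating at
$1$ and at $s_0$ gives $1\le c<s_0$. So $(v,c)$ is feasible, which forces $v\ge V$, and
$\Psi_{v/V}(1/s_0)=c$. Hence $c=\cstar(v)$ and $1/s_0\in\mathcal T$.

For each $x>0$ the function $Q$ tends to infinity at both ends of $(0,1)$ and is infinite
beyond. It therefore has a minimiser in $\mathcal T$. By Lemma~\ref{lem:rio} and
Theorem~\ref{thm:noloss}, $y_*(x)=I^{-1}(x)$ for all $x>0$.
\end{example}

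\section{Discussion}

The exact frontier and its convexity come from the shape of the envelope: the proof of
Theorem~\ref{thm:main} works for any function $K:(0,\infty)\to(0,\infty]$. The strict drop,
the edge laws and the tangency criterion use in addition only the convexity and regularity
of a cumulant generating function.

The variable $R$ remains a useful tool for particular laws. In \cite{CW} its moments are
used to verify the hypothesis $\Psi_1<m_1$ of Corollary~\ref{cor:roots} for concrete
families, and nothing here replaces that work. The problem raised there of describing
$\mathcal T$ through the L\'evy triplet also remains open. Example~\ref{ex:gamma} suggests
asking for which triplets the function $s\mapsto1/\{sK(1/s)\}$ is convex.

\end{document}
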